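\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\W}{{\bf W}}
\newcommand{\win}{{\bf w}^{in}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bv}{{\bf v}}

\title{A Short Proof of the Echo State Condition\\ at the Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayer showed, for the hyperbolic tangent and for a second, unbounded transfer function, that a recurrent network is still an echo state network when the largest singular value of its connectivity equals one. This paper gives a proof that needs no explicit estimates. By compactness, the transfer function shortens all segments of length $\epsilon$ by at least some fixed amount. A longer segment contains one of length $\epsilon$, so it loses at least as much. The result holds for any number of neurons and uniformly over all inputs, bounded or not. An appendix, which the proof does not use, also recovers Mayer's bounds on the speed of forgetting and improves the power law from $t^{-1/4}$ to the optimal $t^{-1/2}$.
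\end{abstract}

\section*{Notation}

\begin{tabular}{ll}
$k$, $n$ & numbers of hidden neurons and of input units\\
$\W$, $\win$ & recurrent ($k\times k$) and input ($k\times n$) matrices\\
$s_{\max}$ & largest singular value of $\W$\\
$\theta$ & transfer function, applied to vectors entry by entry\\
$\bu_t\in\mathbb R^n$ & input at time $t$\\
$\bx_t,\by_t\in\mathbb R^k$ & two state sequences driven by the same input\\
$\|\cdot\|$ & Euclidean norm\\
$d_t$ & the distance $\|\by_t-\bx_t\|$
\end{tabular}

\section{Introduction}

In an echo state network (ESN) only the output layer is trained. For this to work, the recurrent layer has to forget its initial state. Jaeger \cite{jaeger} proved that it does so if $s_{\max}<1$, and the forgetting is then exponential. Networks with $s_{\max}=1$ are of interest because they can forget much more slowly \cite{neco}. That they forget at all is the main theorem of Mayer \cite{mayer}. I know of no proof of that theorem other than the original one, whose steps are recalled in sect.~\ref{sec:limit}.

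The purpose of this paper is to give a shorter proof. Its ingredients are classical. The cancellation of the input between two copies of the network is Jaeger's. The use of compactness in place of a contraction constant goes back to Edelstein \cite{edelstein}. Cutting a segment into pieces is the argument for the subadditivity of the modulus of continuity, which Boyd and Wong \cite{boydwong} used for nonlinear contractions (see also \cite{wong}). The contribution here is the observation that these ideas, applied to the transfer function alone, make all the estimates of \cite{mayer} unnecessary. No result of these papers is assumed in the proofs.

Sect.~\ref{sec:motivation} states the echo state condition. Sect.~\ref{sec:critical} introduces the transfer functions and an example. Sect.~\ref{sec:limit} discusses the earlier proof, and sect.~\ref{sec:proof} contains the new one in full. The speed of forgetting is treated in the appendix.

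\section{Motivation}\label{sec:motivation}

Two copies of a network that receive the same input evolve by
\begin{equation}
\bx_{t+1}=\theta(\W\bx_t+\win\bu_{t+1}),\qquad
\by_{t+1}=\theta(\W\by_t+\win\bu_{t+1}).
\label{dyn}
\end{equation}

\noindent{\bf Definition} (as in \cite{mayer}). The network fulfills the {\bf echo state condition}, or is {\bf uniformly state contracting}, if for all $\bx_0,\by_0\in\mathbb R^k$ and all $\epsilon>0$ there is a finite $\tau$ such that
\begin{equation}
d_t\le\epsilon\quad\text{for all $t\ge\tau$ and all input sequences in $\mathbb R^n$.}
\label{esc}
\end{equation}

For $\theta=\tanh$, Jaeger \cite{jaeger} gave two criteria:
\begin{itemize}
\item {\sf C1} The condition fails if $\W$ has an eigenvalue of modulus greater than $1$.
\item {\sf C2} The condition holds if $s_{\max}<1$.
\end{itemize}
In {\sf C2} one may replace $\W$ by $D\W D^{-1}$ for an invertible diagonal matrix $D$ \cite{buehner,yildiz}. For normal matrices the two criteria leave open exactly the case $s_{\max}=1$.

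\section{Critical reservoirs}\label{sec:critical}

\subsection{The two transfer functions}

If $\theta(x)=x$ and $\W$ is orthogonal, then $d_t$ is constant. So at $s_{\max}=1$ the shape of $\theta$ matters. The two functions considered in \cite{mayer} are
\begin{align}
\theta(x)&=\tanh x, & \theta'(x)&=1-\tanh^2x, \label{tanh}\\
\theta(x)&=\tfrac12x-\tfrac14\sin 2x, & \theta'(x)&=1-\cos^2x. \label{sine}
\end{align}
In both cases $0\le\theta'\le1$, and $\theta'=1$ only at isolated points. These {\em epi-critical points} are $0$ for eq.~\ref{tanh} and $\pi/2+\pi\mathbb Z$ for eq.~\ref{sine}. Integrating $\theta'$ therefore gives
\begin{equation}
|\theta(a+v)-\theta(a)|<|v|\qquad\text{for all real $a$ and all $v\neq0$.}
\label{strict}
\end{equation}
In particular, $\theta$ does not increase distances in $\mathbb R^k$.

\subsection{An example with power law forgetting}\label{sec:example}

This example serves only for comparison. Let $\W$ be the identity and $\win={\bf 1}=(1,\dots,1)^T$. Choose an epi-critical point $\Pi$ and the constant input $\Pi-\theta(\Pi)$. Then $\bx_t=\theta(\Pi){\bf 1}$ is a constant state sequence. A second one is $\by_t=\bx_t+r_t{\bf 1}$, where $r_0=k^{-1/2}$ and, respectively,
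\[
r_{t+1}=\tanh r_t\qquad\text{or}\qquad r_{t+1}=\tfrac12r_t+\tfrac14\sin2r_t .
\]
In both cases $0<r_t-r_t^3/3\le r_{t+1}\le r_t\le1$, so that
$r_{t+1}^{-2}\le r_t^{-2}(1-\tfrac23r_t^2)^{-1}\le r_t^{-2}+2$. Thus $d_0=1$ and
\begin{equation}
d_t^2=k\,r_t^2\ \ge\ \frac1{1+2t/k}.
\label{lower}
\end{equation}

\section{The limit of the contraction argument}\label{sec:limit}

Jaeger's proof of {\sf C2} rests on the inequality $d_{t+1}\le s_{\max}d_t$. By eq.~\ref{lower}, no constant factor below $1$ can take the place of $s_{\max}$ at the critical point.

Mayer \cite{mayer} therefore lets the factor depend on the distance, through a piecewise defined cover function with three parameters. The parameters are found for one neuron by a maximization and a numerical check, and are then adapted to $k$ neurons. The cover function is carried through a singular value decomposition of $\W$. Finally the convergence is split into two stages, and the second stage is compared with the solution of a differential equation.

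The proof below uses none of these steps. It fixes $\epsilon$ first, and then needs only one positive number, whose value does not have to be known.

\section{Echo state condition for a critical ESN}\label{sec:proof}

{\bf Theorem} (Mayer \cite{mayer}){\bf:} Let $\theta$ be the function of eq.~\ref{tanh} or of eq.~\ref{sine}, and let $s_{\max}\le1$. Then the network of eq.~\ref{dyn} fulfills the echo state condition.

\medskip
\noindent{\bf Summary of the proof:} Every time step takes a fixed amount $c>0$ off the distance, until the distance is at most $\epsilon$.

\medskip
\noindent{\bf Proof:} Fix $\epsilon>0$. First, there is a $c>0$ such that
\begin{equation}
\|\theta(\ba+\bv)-\theta(\ba)\|\le\epsilon-c
\qquad\text{whenever }\ba\in\mathbb R^k,\ \|\bv\|=\epsilon .
\label{loss}
\end{equation}
Indeed, for eq.~\ref{sine} the left side has period $\pi$ in each entry of $\ba$, so one may restrict $\ba$ to $[0,\pi]^k$. For eq.~\ref{tanh} it extends continuously to $\ba\in[-\infty,\infty]^k$ by $\tanh(\pm\infty)=\pm1$, and an infinite entry of $\ba$ contributes $0$. In both cases the left side is a continuous function of $(\ba,\bv)$ on a compact set. By eq.~\ref{strict} all its values are smaller than $\epsilon$, and hence so is its maximum.

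Second, for all $\ba,\bv\in\mathbb R^k$,
\begin{equation}
\|\theta(\ba+\bv)-\theta(\ba)\|\le\max(\epsilon,\ \|\bv\|-c).
\label{cut}
\end{equation}
For $\|\bv\|\le\epsilon$ this holds because $\theta$ does not increase distances. Otherwise, cut the segment from $\ba$ to $\ba+\bv$ into two pieces of lengths $\epsilon$ and $\|\bv\|-\epsilon$, and apply eq.~\ref{loss} to the first piece. The triangle inequality bounds the left side by $(\epsilon-c)+(\|\bv\|-\epsilon)=\|\bv\|-c$.

Now take $\ba=\W\bx_t+\win\bu_{t+1}$ and $\bv=\W(\by_t-\bx_t)$. Since $\|\bv\|\le s_{\max}d_t\le d_t$, eq.~\ref{cut} gives $d_{t+1}\le\max(\epsilon,\,d_t-c)$. By induction,
\[
d_t\le\max(\epsilon,\ d_0-tc).
\]
The number $c$ does not depend on the input, so eq.~\ref{esc} holds with $\tau=d_0/c$. QED.

\section{Summary and Discussion}

The critical case follows from one compactness argument and the triangle inequality. The input only moves the base point $\ba$, which is why it need not be bounded. The constant $c$ depends only on $\theta$, $k$ and $\epsilon$, so the same $\tau$ serves for every $\win$ and every $\W$ with $s_{\max}\le1$. For $\tanh$ one always has $d_1\le2\sqrt k$, so $\tau=1+2\sqrt k/c$ also serves for all initial states.

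The proof works unchanged for the norm $\|D\bx\|$, where $D$ is invertible and diagonal. Hence the scaled version of {\sf C2} extends to its boundary too: it suffices that the largest singular value of $D\W D^{-1}$ is at most $1$.

The theorem says nothing about the speed of forgetting, but the proof in \cite{mayer} yields an exponential first stage followed by $d_t=O(t^{-1/4})$. App.~A shows that this information can also be had briefly, and in the stronger form $d_t=O(t^{-1/2})$. The exponent $1/2$ was observed numerically in \cite{neco}, and by sect.~\ref{sec:example} it cannot be improved.

\appendix
\section*{Appendix A: The speed of forgetting}

{\bf Proposition:} Under the assumptions of the theorem, let $d_0>0$ and $\ell=d_0/\lceil d_0\rceil$. Then for every input sequence and all $t\ge0$,
\begin{equation}
d_t^2\le\frac{d_0^2}{1+t\ell^2/(40k)}.
\label{rate}
\end{equation}

The proof passes to reciprocal squares, a device familiar from the iteration of the sine \cite{debruijn}.

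\medskip
\noindent{\bf Proof:} Let $s$ be the distance from $x$ to the nearest epi-critical point. Then $\theta'(x)$ is either $1-\tanh^2s$, or $1-\sin^2s$ with $s\le\pi/2$. Consider an interval $[a,a+h]$ with $0\le h\le1$. Distinct epi-critical points are at least $\pi$ apart, so $s\ge h/4$ on at least half of the interval. There $\theta'\le1-h^2/20$, because at $r=h/4$ both $\tanh^2r$ and $\sin^2r$ are at least $(r-r^3/3)^2\ge\frac45r^2$. Integrating and squaring gives
\[
\big(\theta(a+h)-\theta(a)\big)^2\le h^2(1-h^2/40)^2\le h^2-h^4/40 .
\]

Suppose that $d_t\le1$, and let $\bv=\W(\by_t-\bx_t)$, so that $\|\bv\|\le d_t$. Summing over the neurons with $h=|v_i|$, and using $\sum_iv_i^4\ge\|\bv\|^4/k$, one gets
\[
d_{t+1}^2\le\|\bv\|^2-\frac{\|\bv\|^4}{40k}
\le\frac{\|\bv\|^2}{1+\|\bv\|^2/(40k)}
\le\frac{d_t^2}{1+d_t^2/(40k)} .
\]
Thus the distance stays at most $1$, and $d_t^{-2}$ grows by at least $1/(40k)$ in each step, unless the two states merge. This proves eq.~\ref{rate} for $d_0\le1$.

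For larger $d_0$, cut the segment from $\bx_0$ to $\by_0$ into $\lceil d_0\rceil$ pieces of length $\ell\le1$. Run the network from the endpoints of all pieces with the same input, and add the resulting bounds on the distances. QED.

\medskip
For $d_0=1$, the upper bound of eq.~\ref{rate} and the lower bound of eq.~\ref{lower} differ only in the constant in front of $t/k$. Eq.~\ref{rate} also contains both stages of \cite{mayer}:
\begin{itemize}
\item If $d_t^2>1/2$, restart at time $t$. Then $\ell>1/2$, so one step multiplies $d_t^2$ by at most $1-1/(160k+1)$. The factor in \cite{mayer} is $1-1/(192k^2)$.
\item If $d_0^2\le1/2$, squaring $d_t^{-2}\ge d_0^{-2}+t/(40k)$ gives $d_t^{-4}\ge d_0^{-4}+t/(10k)$. The bound in \cite{mayer} is $d_t^{-4}\ge d_0^{-4}+t/(96k^2)$.
\end{itemize}

\end{document}
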